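# A DIMENSION-FREE ORDERING THEOREM FOR TRUNCATED CHOLESKY SCALING IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The subproblems of a quadratic program with bounds can be scaled by deleting the rows and columns of the fixed variables from a single Cholesky factor. We show that the order of the variables decides whether this is safe. If the order is prescribed, then even for the exact factor of a matrix with condition number at most a fixed $\kappa>1$, the worst-case number of conjugate gradient steps on $s$ free variables is of order $s/\log s$. On the other hand, every positive definite matrix with condition number $\kappa$ has an ordering in which truncation loses a factor of at most $\exp(C\log^2 2\kappa)$ in condition number, for all free sets at once and independently of the dimension. This is an existence result, based on the solution of the Kadison–Singer problem. For Stieltjes matrices every ordering gives the sharp bound $(\kappa+1)^2/4\kappa$.

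## 0. Introduction

Consider the problem

$$\min_x\ \tfrac12 x^TAx-x^Tb,\qquad c\le x\le d,$$

with $A$ symmetric positive definite of order $n$. The algorithm of O'Leary [9] holds a set $I$ of variables at their bounds and applies scaled (preconditioned) conjugate gradients to a system with matrix $A_{JJ}$, where $J$ is the set of free variables. Because $J$ changes often, she derives every scaling matrix $\bar M$ from one matrix $M=LL^T$, in one of three ways:

- Method 1: $\bar M=M_{JJ}$.
- Method 2: $\bar M=((M^{-1})_{JJ})^{-1}$.
- Method 3: $\bar M=L_{JJ}L_{JJ}^T$.

Only Method 3 both avoids refactoring and confines the work to the free variables. With $M=A$ it has recently been proposed again by Takahashi and Batty [11], as the active-set Cholesky preconditioner.

Theorem 2 of the report [9] asserts that none of these methods worsens the convergence bound. This is correct for Method 1 only. For

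$$A=M=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad J=\{2\},$$

Methods 2 and 3 give $\bar M^{-1}A_{JJ}=4/3$. Adjoining an uncoupled free variable makes the condition number $4/3$, although $M^{-1}A$ is the identity. For Method 2 with $M=A$, Kružík and Horák [4] have proved the sharp bound $(\kappa+1)^2/4\kappa$, where $\kappa$ is the condition number of $A$. We know of no corresponding result for Method 3.

Unlike the other two, Method 3 depends on how the variables are numbered. We ask whether they can be numbered once, before $J$ is known, so that one factor serves all $2^n$ subproblems with a loss independent of $n$.

In Section 1 we show that a prescribed order admits no such bound, and we find the order of magnitude of the worst-case iteration count. In Section 2 we prove that a suitable order always exists. The closest earlier result is that of Oswald and Zhou [10], who applied the paving theorem recursively to reorder a symmetric matrix so that its triangular part has norm at most a constant times that of the matrix. We borrow this idea in Section 2.1. Here, however, the triangular matrix depends nonlinearly on $M$, and it is the inverses of all its principal submatrices that must be bounded. Section 3 treats the sign pattern of the applications in [9], and Section 4 discusses what remains open.

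Matrices are real, norms are Euclidean, and $\kappa(M)$ is the spectral condition number. A scalar in a matrix expression stands for that multiple of the identity. Matrix inequalities are in the semidefinite sense unless called entrywise. The Schur complement obtained by eliminating the index set $F$ is $M/F$. The letters $C,C_1,C_2$ denote absolute constants.

## 1. The Truncated Factor in a Given Order

Let $L$ be the Cholesky factor of $M$, let $I$ be the complement of $J$, and put

$$Y_J=L_{JJ}^{-1}L_{JI},\qquad g(M)=\max_J\|Y_J\|,$$

with $\|Y_J\|=0$ if $I$ or $J$ is empty. Since $M_{JJ}=L_{JJ}L_{JJ}^T+L_{JI}L_{JI}^T$,

$$L_{JJ}^{-1}M_{JJ}L_{JJ}^{-T}=1+Y_JY_J^T. \tag{1}$$

Thus if $\lambda_nM\le A\le\lambda_1M$, the eigenvalues of $\bar M^{-1}A_{JJ}$ for Method 3 lie in

$$[\,\lambda_n,\ (1+g(M)^2)\lambda_1\,] \tag{2}$$

for every $J$. When $A=M$ the upper end is attained, so $1+g(M)^2$ is exactly the factor missing from the eigenvalue bound in [9]. It also follows from (1) that

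$$\|L_{JJ}^{-1}\|^2\le(1+g(M)^2)/a\qquad\text{if } M\ge a>0. \tag{3}$$

For a function $f$ analytic near $0$, let $T_s(f)$ be the lower triangular (block) Toeplitz matrix formed from its first $s$ Taylor coefficients. The map $T_s$ is multiplicative. If $f$ is analytic in the unit disc, then $\|T_s(f)\|\le\sup_{|\zeta|<1}\|f(\zeta)\|$.

**Lemma 1** For every $\kappa>1$ there are $\alpha>0$ and $0<\rho<1$ with the following property. For all large $s$ there are a matrix $M$ of order $2s$ with $\kappa(M)\le\kappa$ and a set $J$ of size $s$ such that $\|Y_J\|\ge\alpha\rho^{-s}$.

Proof: Let

$$\theta(\zeta)=\frac{\log\kappa}{2\pi}\log\frac{1+\zeta}{1-\zeta},\qquad f=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$

In the unit disc $|\operatorname{Im}\theta|<\frac14\log\kappa$. The matrix $f$ is normal with eigenvalues $e^{\pm i\theta}$, so $\|f\|$ and $\|f^{-1}\|$ are at most $\kappa^{1/4}$. Hence $L=T_s(f)$ is real and unit lower triangular, and $\kappa(LL^T)\le\kappa$.

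If $J$ consists of the odd indices, then $Y_J=-T_s(\tan\theta)$. The odd function $\tan\theta$ is meromorphic in the disc. Its poles nearest the origin are simple and lie at $\pm\rho$, where $\rho=\tanh(\pi^2/(2\log\kappa))$. Its coefficient of $\zeta^k$, for odd $k$, is therefore asymptotic to a nonzero multiple of $\rho^{-k}$. The coefficients with $k=s-1$ and $k=s-2$ both occur in $T_s(\tan\theta)$. ∎

Sparsity does not prevent this growth. Take $L=T_s(f)$ with

$$f=\begin{pmatrix}2&2\zeta\\2&1+2\zeta\end{pmatrix}.$$

Here $\det f=2$ and $\|f\|^2\le21$, so $M$ is a pentadiagonal matrix with $\kappa(M)<111$. With the even indices free, $Y_J=T_s(2/(1+2\zeta))$, and (1) has an eigenvalue exceeding $4^s$.

One large eigenvalue would cost only one extra iteration. The next result shows that the real cost is much higher. We consider scaled conjugate gradients on a linear system with matrix $A_{JJ}$, in exact arithmetic, and write $E$ for the squared $A_{JJ}$-norm of the error.

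**Theorem 1** Fix $\kappa>1$ and $0<\varepsilon<1$. Let $k(s)$ be the largest number of steps needed to reduce $E$ to $\varepsilon$ times its initial value, using Method 3 with $M=A$. The maximum is over all $A$ with $\kappa(A)\le\kappa$, all $J$ of size $s$, and all starting vectors. Then, for large $s$, $k(s)$ lies between two positive multiples of $s/\log s$, the multiples depending only on $\kappa$.

Proof: Normalize so that $1\le M\le\kappa$. The diagonal entries of $L$ are at least $1$, so the matrix (1) has determinant at most $\kappa^s$. Its eigenvalues are at least $1$, so at most $s\log\kappa/\log s$ of them exceed $s$.

As in [1], use a residual polynomial with one factor $1-x/\lambda$ for each such eigenvalue $\lambda$, times a normalized Chebyshev polynomial for $[1,s]$. The linear factors lie in $[0,1]$ on that interval, and a Chebyshev factor of degree $O(\sqrt s\log(2/\varepsilon))$ suffices. This gives the upper bound.

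For the lower bound, Lemma 1 provides a matrix $1\le M_0\le\kappa$ with $m=O(\log s)$ free variables for which (1) has an eigenvalue at least $s^2$. Along the segment from the identity to $M_0$, the largest eigenvalue of (1) takes every value in $[1,s^2]$. Let $k=\lfloor s/m\rfloor-1$, and let $x_0,\dots,x_k$ be the extreme points of the Chebyshev polynomial of degree $k$ for $[1,s^2]$. A direct sum of $k+1$ matrices from the segment, padded with an identity block, has $s$ free variables and gives (1) all the eigenvalues $x_j$.

We now use the extremal starting vector of [2]. Let $\ell_j$ be the Lagrange polynomials for these points. Choose an initial error which contributes $|\ell_j(0)|$ to $E$ along an eigenvector for $x_j$, and has no other components. The signs of the $\ell_j(0)$ alternate, so interpolation of the Chebyshev polynomial shows that the initial value of $E$ is

$$\sigma=\sum_j|\ell_j(0)|=\cosh\Big(k\log\frac{s+1}{s-1}\Big).$$

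After $k$ steps, $E=\sum_j|\ell_j(0)|\,p(x_j)^2$ for a polynomial $p$ of degree at most $k$ with $p(0)=1$. Since $1=\sum_j\ell_j(0)p(x_j)$, the Cauchy–Schwarz inequality gives $E\ge1/\sigma$. The ratio of final to initial value is at least $\sigma^{-2}$, which tends to $1$ because $k=o(s)$. ∎

On the same problems the unscaled iteration needs a number of steps independent of $s$.

## 2. The Choice of the Ordering

Define

$$g^*(M)=\min_P\,g(PMP^T),$$

where $P$ ranges over permutation matrices and the factor is that of the permuted matrix. Replacing $M$ by $DMD$, with $D$ positive diagonal, replaces $L$ by $DL$ and changes no $Y_J$. Thus $g^*$ is invariant under diagonal scaling. It is also invariant under inversion.

**Lemma 2** $g^*(M^{-1})=g^*(M)$.

Proof: Let $U=L^{-1}$. When the order of the variables is reversed, $U^T$ is the Cholesky factor of $M^{-1}$. From $L_{JJ}U_{JI}+L_{JI}U_{II}=0$ we obtain $-Y_J^T=(U^T)_{II}^{-1}(U^T)_{IJ}$. The right side is the matrix $Y$ belonging to that factor and the free set $I$. ∎

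We will build orderings from ordered partitions $B_1,\dots,B_m$ of the indices, ignoring empty blocks. The *pivot block* $N_k$ is the principal submatrix on $B_k$ of $M/(B_1\cup\dots\cup B_{k-1})$. If the variables are listed block by block, the $k$-th diagonal block of $L$ is the Cholesky factor of $N_k$, whatever the order within the other blocks. Also,

$$N_k\le M_{B_kB_k},\qquad N_k^{-1}\le(M^{-1})_{B_kB_k}, \tag{4}$$

so any spectral bounds for $M$ hold for $N_k$. Throughout, we write

$$w=\frac{\kappa-1}{2\sqrt\kappa},\qquad\text{so that}\qquad 1+w^2=\frac{(\kappa+1)^2}{4\kappa}.$$

**Lemma 3** Let $\kappa(M)\le\kappa$, and let $N_1,\dots,N_m$ be the pivot blocks of an ordered partition. Then

$$1+g^*(M)\le\kappa^{(m-1)/2}\prod_k\,(1+g^*(N_k)). \tag{5}$$

Moreover, if every $g^*(N_k)\le\gamma$ and $\gamma+2(m-1)w\le1$, then

$$g^*(M)\le\gamma+2(m-1)w. \tag{6}$$

Proof: First take two blocks $F,G$, order each optimally, and put $g_k=g^*(N_k)$. Write

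$$L=\begin{pmatrix}L_1&0\\ K&L_2\end{pmatrix}.$$

Given $J$, let $Y_1$ and $Y_2$ belong to $L_1$ and $L_2$ with the free sets $J\cap F$ and $J\cap G$. Block forward substitution gives

$$Y_J=\begin{pmatrix}Y_1&0\\Y_{21}&Y_2\end{pmatrix},\qquad Y_{21}=\begin{pmatrix}1&Y_2\end{pmatrix}L_2^{-1}K\begin{pmatrix}-Y_1\\1\end{pmatrix},$$

where in the last product the free indices of each block are listed first.

We bound $L_2^{-1}K$ by the Kantorovich argument. If $1\le M\le\kappa$, then $M^{-1}\le(\kappa+1-M)/\kappa$, so

$$(L_2L_2^T)^{-1}=(M^{-1})_{GG}\le(\kappa+1-M_{GG})/\kappa\le(1+w^2)M_{GG}^{-1}.$$

Since $M_{GG}=KK^T+L_2L_2^T$, this gives $\|L_2^{-1}K\|\le w$. Therefore

$$g^*(M)\le\max(g_1,g_2)+w\sqrt{1+g_1^2}\sqrt{1+g_2^2}.$$

As $1+w\le\sqrt\kappa$, both assertions follow for $m=2$. The general case follows by splitting off $B_1$ and applying induction to $M/B_1$. ∎

### 2.1 A Bound Independent of the Dimension

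We use the paving theorem of Marcus, Spielman and Srivastava [6]. *For each $\epsilon>0$ there is an integer $r_\epsilon$ such that the indices of any symmetric matrix $H$ with zero diagonal can be partitioned into at most $r_\epsilon$ sets $B$ with $\|H_{BB}\|\le\epsilon\|H\|$.*

**Lemma 4** There is an absolute constant $r$ such that every $M$ with $\kappa(M)\le1+t$ has an ordered partition into at most $r$ blocks with $\kappa(N_k)\le1+t/2$ for all $k$.

Proof: Let $1\le M\le\kappa=1+t$ and $W=M^{-1}$. The off-diagonal parts of $M$ and $W$ have norms at most $t$ and $t/\kappa$. Pave both with $\epsilon=1/8$ and take the common refinement. Refine again so that on each block $B$ the entries $M_{ii}$ lie in an interval $[a,a+t/8]$. This gives at most $r=8r_{1/8}^2$ blocks, which we list in any order.

Since $W_{ii}\le(\kappa+1-M_{ii})/\kappa$, we have

$$M_{BB}\le a+t/4,\qquad W_{BB}\le(\kappa+1-a+t/8)/\kappa.$$

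By (4) and the inequality between the arithmetic and geometric means,

$$\kappa(N_k)\le\frac{(\kappa+1+3t/8)^2}{4\kappa}=\frac{(1+11t/16)^2}{1+t}\le1+\frac t2.\qquad∎$$

**Lemma 5** Let $\Gamma(t)$ be the supremum of $g^*(M)$ over matrices of all orders with $\kappa(M)\le1+t$. Then $\Gamma(t)$ is finite for every $t$, and $\Gamma(t)\le2rt$ for $t\le1/(4r)$.

Proof: Let $\Gamma_n$ be the same supremum over orders at most $n$. By continuity, $\Gamma_n(t)\to0$ as $t\to0$. Fix $t\le1/(4r)$ and $0<\delta\le1/2$, and put $t_j=2^{-j}t$. The inequality

$$\Gamma_n(t_j)\le\delta+2rt_j$$

holds for large $j$. If it holds for $j+1$, then Lemma 4 and (6), with $w\le t_j/2$, give it for $j$. Take $j=0$ and let $\delta\to0$. The resulting bound does not depend on $n$.

For larger $t$, Lemma 4 and (5) give

$$1+\Gamma(t)\le(1+t)^{r/2}(1+\Gamma(t/2))^r,$$

and finitely many applications reach the range already treated. ∎

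This answers the qualitative question. But each halving of $t$ raises the bound to the power $r$, so the estimate obtained is exponential in a power of $\kappa$. From now on we use Lemma 5 only for one fixed condition number.

### 2.2 The Dependence on the Condition Number

The plan is to split $M$ into $O(\log\kappa)$ pivot blocks on which the diagonal and the diagonal of the inverse are nearly reciprocal, and to prove a polynomial bound for each. Such a block may still have very large and very small eigenvalues. We deal with these by repeated halving, a device used for frames by Nitzan, Olevskii and Ulanovskii [8].

We need the following theorem of Kyng, Luh and Song [5]. *For any vectors $z_i$ there are signs $\epsilon_i=\pm1$ such that*

$$\Big\|\sum\epsilon_iz_iz_i^T\Big\|\le4\,\Big\|\sum\|z_i\|^2z_iz_i^T\Big\|^{1/2}.$$

Put $\Lambda=256$. For vectors $v_i$ and an index set $S$, define

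$$\Phi(S)=\Lambda+\sum_{i\in S}v_iv_i^T.$$

Suppose $N$ is the Gram matrix of independent vectors $v_i$. For $F\subset S$ and $\tau>0$,

$$\Phi(S)\le\tau\,\Phi(F)\quad\text{implies}\quad N_{SS}/F\le\tau\Lambda. \tag{7}$$

Indeed, let $\Pi$ be the orthogonal projection onto the complement of the span of the $v_i$, $i\in F$. Then $N_{SS}/F$ is the Gram matrix of the vectors $\Pi v_i$, $i\in S\setminus F$. Its norm is at most $\|\Pi\Phi(S)\Pi\|\le\tau\|\Pi\Phi(F)\Pi\|\le\tau\Lambda$.

**Lemma 6** Let $v_i$ and $u_i$, $i\in S$, have norm at most $1$, and define $\Psi$ from the $u_i$ as $\Phi$ is defined from the $v_i$. Then $S$ can be split into two parts, each of which, called $F$, satisfies

$$\tfrac14\Phi(S)\le\Phi(F)\le\tfrac34\Phi(S)+\tfrac12\Lambda,$$

together with the same inequalities for $\Psi$.

Proof: Let $z_i$ be the concatenation of $\Phi(S)^{-1/2}v_i$ and $\Psi(S)^{-1/2}u_i$. Then $\|z_i\|^2\le2/\Lambda$. Also $\sum z_iz_i^T\le2$, because this matrix is semidefinite and its two diagonal blocks are at most $1$. There are therefore signs with $\|\sum\epsilon_iz_iz_i^T\|\le8/\sqrt\Lambda=1/2$. The first diagonal block gives

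$$-\tfrac12\Phi(S)\le\sum\epsilon_iv_iv_i^T\le\tfrac12\Phi(S).$$

Split $S$ according to sign. For the two parts, $2\Phi(F)=\Phi(S)+\Lambda\pm\sum\epsilon_iv_iv_i^T$, and the inequalities follow. The second diagonal block gives those for $\Psi$. ∎

**Lemma 7** If $N\ge2^{-11}$ and $N_{ii}\le1$ for all $i$, then $1+g^*(N)\le(2\kappa(N))^{C_1}$.

Proof: Write $\kappa=\kappa(N)$. The least eigenvalue of $N$ is at most $1$, so $\|N\|\le\kappa$. Represent $N$ as the Gram matrix of vectors $v_i$. Apply Lemma 6 repeatedly, with $u_i=0$, keeping one part each time. After $j$ applications the remaining set $F$ satisfies

$$\|\Phi(F)\|\le(3/4)^j(\kappa+\Lambda)+2\Lambda.$$

For $j=\lceil\log_{4/3}2\kappa\rceil$ this is at most $3\Lambda<4\|\Phi(\emptyset)\|$. Listing the sets in reverse, we obtain a chain

$$\emptyset=F_0\subset F_1\subset\dots\subset F_m,\qquad\Phi(F_k)\le4\Phi(F_{k-1}),$$

where $F_m$ is the whole index set and $m=j+1$.

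Use the ordered partition $B_k=F_k\setminus F_{k-1}$, and let $L_{kl}$ be the blocks of the Cholesky factor. By (7), for $l\le k$,

$$L_{kl}L_{kl}^T\le(N/F_{l-1})_{B_kB_k}\le4^{k-l+1}\Lambda,$$

so $\|L_{kl}\|\le32\cdot2^{k-l}$. This holds for any order within the blocks. Taking $l=k$ shows that every pivot block lies between $2^{-11}$ and $2^{10}$. By Lemma 5 and (3), each $B_k$ can be ordered so that all principal submatrices of $L_{kk}$ have inverses of norm at most an absolute constant $\beta$.

Now let $J$ be arbitrary and let $L_{JJ}x=f$ with $\|f\|=1$. Write $x_k$ for the part of $x$ in $B_k$. Forward substitution gives $\|x_k\|\le\beta\sigma_k$, where

$$\sigma_k=1+32\sum_{l<k}2^{k-l}\|x_l\|.$$

We have $\sigma_1=1$ and $\sigma_{k+1}\le2\sigma_k+64\|x_k\|\le(2+64\beta)\sigma_k$. Hence

$$\|Y_J\|\le\|L\|\,\|L_{JJ}^{-1}\|\le\sqrt\kappa\,\beta m(2+64\beta)^m.$$

Since $m=O(\log2\kappa)$, the result follows. ∎

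**Lemma 8** If $N$ is positive definite with $N_{ii}\le1$ and $(N^{-1})_{ii}\le2$ for all $i$, then $1+g^*(N)\le(2\kappa(N))^{C_2}$.

Proof: Apply Lemma 6 to vectors $v_i$ and $u_i$ with Gram matrices $N$ and $\frac12N^{-1}$, obtaining parts $F$ and $G$. By (7),

$$N/F\le4\Lambda,\qquad \tfrac12(N_{FF})^{-1}=(\tfrac12N^{-1})/G\le4\Lambda.$$

Thus the matrices $N_{FF}$ and $\frac12(N/F)^{-1}=\frac12(N^{-1})_{GG}$ are both at least $1/(8\Lambda)=2^{-11}$. Their diagonal entries are at most $1$, and their condition numbers are at most $\kappa(N)$. Lemma 7 applies to both. By Lemma 2, it bounds $g^*$ for both pivot blocks $N_{FF}$ and $N/F$, and (5) completes the proof. ∎

It remains to produce blocks of this kind. We do so by maximizing determinants, as in rank-revealing factorizations [3].

**Theorem 2** Let $M$ be symmetric positive definite, of any order, and put

$$\kappa=\kappa(M),\qquad\chi=\max_i M_{ii}(M^{-1})_{ii}\le\kappa.$$

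There is an ordering of the variables, depending only on $M$, in which

$$1+g(M)^2\le(2\kappa)^{C\log2\chi}\le\exp(C\log^22\kappa).$$

If $\kappa\le2$, one can achieve $g(M)\le C(\kappa-1)$. In the first of these orderings, for every positive definite $A$ and every free set $J$, the condition number of the subproblem scaled by Method 3 is at most $(2\kappa)^{C\log2\chi}$ times the ratio of the extreme eigenvalues of $M^{-1}A$.

Proof: Scale $M$ to have unit diagonal. This leaves $g^*$ and $\chi$ unchanged, and the new condition number is at most $\kappa^2$. Every Schur complement $S$ of the scaled matrix has $S_{ii}\ge1/(S^{-1})_{ii}\ge1/\chi$.

Put $\mu_k=2^{-k}$. We construct blocks $B_k$ so that the Schur complement $S$ present before step $k$ has diagonal entries at most $2\mu_k$. This holds for $k=1$. At step $k$, choose a subset $B_k$ of the remaining indices to maximize

$$\det S_{BB}\,/\,\mu_k^{|B|},$$

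the empty set having the value $1$. The pivot block is $N_k=S_{B_kB_k}$.

Adding an index $i$ to $B_k$ multiplies the determinant by $(S/B_k)_{ii}$. Removing an index $i$ multiplies it by $(N_k^{-1})_{ii}$. Maximality therefore gives

$$(S/B_k)_{ii}\le\mu_k\quad(i\notin B_k),\qquad(N_k^{-1})_{ii}\le1/\mu_k\quad(i\in B_k).$$

The first inequality allows the construction to continue. It also shows that no index remains once $\mu_k<1/\chi$, so there are $m\le\log_22\chi$ steps. The second shows that $N_k/(2\mu_k)$ satisfies the hypotheses of Lemma 8. By (5),

$$1+g^*(M)\le\kappa^{m-1}(2\kappa^2)^{C_2m},$$

which proves the first assertion. The second follows from Lemma 5, and the last from (2). ∎

With this ordering and $M=A$, the number of steps in Theorem 1 is bounded in terms of $\kappa$ and $\varepsilon$ alone. If $\chi$ is bounded, the loss is polynomial in $\kappa$.

A uniformly random ordering does not give a dimension-free bound. In a direct sum of sufficiently many copies of a matrix from Lemma 1, some copy keeps its original order with probability close to $1$.

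## 3. Factors with Nonpositive Off-Diagonal Entries

The test matrices in [9] are Stieltjes matrices, that is, positive definite matrices with nonpositive off-diagonal entries. Their Cholesky factors have nonpositive off-diagonal entries in every ordering. So do their incomplete factors of the kind introduced by Meijerink and van der Vorst [7]. For such factors no reordering is needed.

**Theorem 3** If the Cholesky factor of $M$ has nonpositive off-diagonal entries and $\kappa=\kappa(M)$, then

$$1+g(M)^2\le\frac{(\kappa+1)^2}{4\kappa}.$$

For every $\kappa\ge1$ there is a Stieltjes matrix which attains this bound in every ordering.

Proof: Let $R$ be diagonal, with entries $1$ on $J$ and $-1$ on $I$. Let $\Delta=(L+RLR)/2$, which retains the blocks $L_{JJ}$ and $L_{II}$, and write $L=\Delta(1+Z)$. Then $Z$ is nilpotent, $RZR=-Z$, and $Z_{JI}=Y_J$. Entrywise, $\Delta^{-1}\ge0$ and $L-\Delta\le0$, so $Z\le0$.

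Since $\Delta$ commutes with $R$,

$$H=L^{-1}RL=R(1-Z)^{-1}(1+Z)=R(1+2Z+2Z^2+\cdots).$$

Only odd powers contribute to the off-diagonal blocks. With $V=Z+Z^3+\cdots$, we have $V\le Z\le0$ entrywise, and hence

$$(H-H^T)_{JI}=2\big(V_{JI}+(V_{IJ})^T\big)\le2Y_J\le0$$

entrywise. It follows that $2\|Y_J\|\le\|H-H^T\|$.

Now $H^2=1$ and $\|H\|^2\le\kappa$, so the eigenvalues of $H^TH$ lie in $[1/\kappa,\kappa]$. Therefore

$$(H-H^T)^T(H-H^T)=H^TH+(H^TH)^{-1}-2\le\kappa+\kappa^{-1}-2=4w^2.$$

This proves $g(M)\le w$. Equality holds, in both orderings, for

$$M=\frac12\begin{pmatrix}\kappa+1&1-\kappa\\1-\kappa&\kappa+1\end{pmatrix}$$

with the second variable free. ∎

On this class Method 3 has the same worst-case loss as Method 2. This is consistent with the similar performance of the two methods reported in [9].

## 4. Discussion and Conclusions

Truncating a Cholesky factor can turn a well conditioned problem into one requiring on the order of $s/\log s$ iterations. This failure can always be removed by renumbering: one ordering, chosen without knowledge of the bounds or the right-hand side, limits the loss on every free set by a function of $\kappa(M)$ alone. For Stieltjes matrices any ordering does so.

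Theorem 2 is an existence theorem. Its constant is very large, we have not considered the cost of finding the ordering, and the ordering may increase fill. For $M=A$ its bound does not improve on the condition number of the unscaled problem. By the example in Theorem 3, no general bound on the loss could be smaller than $\kappa/4$.

The same example shows that the estimate $g^*(M)\le C(\kappa-1)$ has the correct order as $\kappa\to1$. For large $\kappa$, the worst-case loss under the best ordering lies between $(\kappa+1)^2/4\kappa$ and $\exp(C\log^22\kappa)$. We have proved a polynomial bound when $\chi$ is bounded and when the factor has nonpositive off-diagonal entries. Whether one holds for all positive definite matrices remains open.

## REFERENCES

[1] O. Axelsson and G. Lindskog, "On the rate of convergence of the preconditioned conjugate gradient method", Numer. Math. 48 (1986) 499-523.

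[2] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm", Numer. Math. 33 (1979) 181-193.

[3] M. Gu and S.C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization", SIAM J. Sci. Comput. 17 (1996) 848-869.

[4] J. Kružík and D. Horák, "Accelerating MPGP-type methods through preconditioning", arXiv:2507.00617.

[5] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices", Adv. Math. 375 (2020) 107366.

[6] A.W. Marcus, D.A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem", Ann. of Math. 182 (2015) 327-350.

[7] J.A. Meijerink and H.A. van der Vorst, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix", Math. Comp. 31 (1977) 148-162.

[8] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets", Proc. Amer. Math. Soc. 144 (2016) 109-118.

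[9] D.P. O'Leary, "A generalized conjugate gradient algorithm for solving a class of quadratic programming problems", Report STAN-CS-77-638, Stanford University Computer Science Department (Stanford, California, 1977).

[10] P. Oswald and W. Zhou, "Random reordering in SOR-type methods", Numer. Math. 135 (2017) 1207-1220.

[11] T. Takahashi and C. Batty, "Optimizing parameters for static equilibrium of discrete elastic rods with active-set Cholesky", arXiv:2412.16461.
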